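# Minimax Multicalibration via Proxy Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk predictors are often required to be calibrated on sensitive groups whose members cannot be identified in the data. Bharti, Clemens-Sewall, Yi and Sulam (2025) showed that proxies with known error rates still give a guarantee: the multiaccuracy and multicalibration violations on a true group exceed those on its proxy by at most $\min\{\mathsf{err},\sqrt{\mathsf{MSE}\cdot\mathsf{err}}\}$. This leaves open how large the violations can actually be for a given model, and how small any model can make them. In this work, we replace their bound by the exact worst case, which is never larger and can be smaller by an unbounded factor. We prove that the best guarantee available to any predictor lies between $\rho/2$ and $\rho(1-\rho)$, where $\rho$ is the smaller of the largest proxy error and the Bayes error. Both ends are sharp. A deterministic post-processing method comes within a factor of two of optimal, and this factor is a barrier: randomized predictors can be nearly twice as good as all deterministic ones, even on continuous features, and approximating the best deterministic predictor within any smaller factor is NP-hard. Finally, we give polynomial-time algorithms, based on submodular minimization, that use randomization to pass this barrier.

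## 1 Introduction

Predicted probabilities guide decisions in medicine, lending and public services, and they should be reliable for every group that these decisions affect. Multiaccuracy and multicalibration [HKRR18; KGZ19] formalize this requirement for large collections of overlapping groups. Checking either property requires knowing who belongs to which group, and that information is often missing.

A common remedy is a *proxy*: a classifier, trained on other data, that guesses group membership from the available features. Bharti, Clemens-Sewall, Yi and Sulam [BCYS25] showed that the error rate of a proxy is enough to bound a model's violations on the true group. They also gave conditions under which multicalibrating the model on the proxies lowers this bound.

Their bound holds with equality for certain specially constructed models. For the model at hand, however, it may be far above the violation on every group consistent with the proxy. Moreover, an adjustment that lowers the bound can raise the actual worst case (Section 6). Two questions follow. What is the strongest guarantee that proxies support for a given model? Which model has the strongest guarantee, and can it be found efficiently?

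In this work, we answer the first question exactly. For the second, we determine the optimal guarantee up to a sharp factor of two, prove that two is the approximation threshold for deterministic models, and show how randomized models can do better.

### 1.1 Related Work

**Measuring fairness.** Kallus, Mao and Zhou [KMZ22] use the Fréchet inequalities to characterize the parity violations that are consistent with proxy data. Bharti, Yi and Sulam [BYS23] bound equalized odds violations through proxy error rates. To our knowledge, the best bounds for multiaccuracy and multicalibration in our setting are those of [BCYS25]. Their appendix suggests that the Fréchet inequalities could tighten them, and our lower bound uses the extremal couplings behind these inequalities. Our exact formula combines two standard tools: the signed form of calibration error (see, e.g., [NR26]) and the variational formula for conditional value-at-risk [RU00].

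**Enforcing fairness.** Wang et al. [Wan+20] enforce parity constraints under noisy groups by robust optimization, and Diana et al. [Dia+22] learn proxies that support such constraints downstream. When groups are observed, multicalibration can be achieved by boosting [HKRR18; Glo+23], and our Algorithm 1 is a variant of this method. In that setting, randomization brings no benefit on atomless feature distributions [DWW51], and Noarov and Roth [NR26] show that deterministic predictors attain the optimal sample complexity.

Randomization is known to help in other robust problems, including calibration of regression forecasts on adversarial subgroups [ZME20], tail classification loss [Zha+21], and learning with adversarial noise, where it can also save a factor of two [Bla26]. These three works do not consider proxy groups.

### 1.2 Our Contributions

1. We find the exact worst-case violations of every model, and show that the optimal guarantee lies between $\rho/2$ and $\rho(1-\rho)$ (Theorem 4.3). This strengthens Theorem 4.2 of [BCYS25] using the same information.
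2. We show that the exact multicalibration guarantee of a deterministic model is NP-hard to compute, but has a fully polynomial approximation scheme (Theorem 4.4).
3. We give a deterministic post-processing method that is optimal within a factor of two, and prove that this factor cannot be improved, for both information-theoretic and computational reasons (Theorems 5.1 and 5.2).
4. We give polynomial-time algorithms for randomized post-processing (Theorem 5.3). When proxy errors are at most the Bayes error, they come within a factor $3/2$ of every post-processing that is multicalibrated on the proxies. When errors are reported cell by cell, they attain the optimum up to any additive error.

**Organization.** Sections 2 and 3 describe the setting and the known bounds. Section 4 concerns the evaluation of worst-case violations and Section 5 their minimization. Section 6 gives examples and Section 7 concludes. Proofs are collected in Appendix B.

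## 2 Preliminaries

**Notation.** An individual has features $X$, sensitive attributes $Z$ and a label $Y\in\{0,1\}$. The sensitive groups form a finite set $\mathcal G$ of functions $g(X,Z)\in\{0,1\}$.

A *model* $f$ takes values in a finite set $V\subset[0,1]$. It may be randomized: on input $x$ it outputs $v$ with probability $K(v\mid x)$, using coins independent of $(X,Z,Y)$. We also write $f$ for its output, and set $\mathsf{MSE}(f)=\mathbb E[(f-Y)^2]$.

For a statistic $T=T(X)$, a *$T$-model* is a model that depends on $x$ only through $T(x)$. We write
$$\eta_T=\mathbb E[Y\mid T],\qquad R(T)=\mathbb E[\min\{\eta_T,1-\eta_T\}]\le \tfrac12 .$$
Thus $R(T)$ is the Bayes error of classifying $Y$ from $T$. By Jensen's inequality,
$$\mathsf{MSE}(\eta_T)=\mathbb E[\eta_T(1-\eta_T)]\le R(T)(1-R(T)).\tag{1}$$

**Problem Setting.** As in [BCYS25], we know the distribution of $(X,Y)$ but do not observe $Z$. (Lemma A.2 treats finite samples.) For each $g\in\mathcal G$, a proxy developer supplies a proxy $\hat g(X)\in\{0,1\}$ and its error $\mathsf{err}(\hat g)=\mathbb P[\hat g\ne g]$. The set of proxies is $\hat{\mathcal G}$. We write $\varepsilon=\mathsf{err}(\hat g)$ when the proxy is clear. We assume $\varepsilon\le 1/2$, since otherwise $1-\hat g$ is a better proxy.

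A binary random variable $g$, defined jointly with $(X,Y)$, is *compatible* with $\hat g$ if $\mathbb P[g\neq\hat g]\le\varepsilon$. Every such variable is a possible group, because $Z$ may contain it as a coordinate. No further relations among the groups are assumed.

## 3 Multiaccuracy and Multicalibration

The bias and the expected calibration error of $f$ on a group $g$ are
$$\mathsf{AE}(f,g)=\big|\mathbb E[g\,(f-Y)]\big|,\qquad \mathsf{ECE}(f,g)=\sum_{v\in V}\big|\mathbb E[g\,(v-Y)\mathbf 1\{f=v\}]\big|.$$

**Definition 3.1** ([KGZ19; HKRR18]). A model $f$ is $(\mathcal G,\alpha)$-*multiaccurate* (MA) if $\mathsf{AE}(f,g)\le\alpha$ for all $g\in\mathcal G$. It is $(\mathcal G,\alpha)$-*multicalibrated* (MC) if $\mathsf{ECE}(f,g)\le\alpha$ for all $g\in\mathcal G$.

Since $\mathsf{AE}\le\mathsf{ECE}$, MC implies MA. Let $\mathsf F(f,\hat g)=\min\{\varepsilon,\sqrt{\mathsf{MSE}(f)\,\varepsilon}\}$. Theorem 4.2 of [BCYS25] states that a deterministic model $f$ is $(\mathcal G,\beta(f))$-MA and $(\mathcal G,\gamma(f))$-MC, where
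$$\beta(f)=\max_{\hat g\in\hat{\mathcal G}}\{\mathsf{AE}(f,\hat g)+\mathsf F(f,\hat g)\},\qquad \gamma(f)=\max_{\hat g\in\hat{\mathcal G}}\{\mathsf{ECE}(f,\hat g)+\mathsf F(f,\hat g)\}.\tag{2}$$

## 4 Optimal Bounds on Multigroup Fairness Violations

We begin with a single group. For a sign pattern $s:V\to\{-1,1\}$ and a real number $\lambda$, define
$$r_s(x,y)=\sum_{v\in V}s(v)K(v\mid x)(v-y),$$
$$\mathsf L(f,\hat g,s,\lambda)=\lambda\varepsilon+\mathbb E\big[\max\{\hat g\,r_s,\ (1-\hat g)\,r_s-\lambda\}\big].\tag{3}$$
The two terms in the maximum correspond to keeping an individual's proxy label and to flipping it at price $\lambda$. Set
$$\mathsf{AE}^\star(f,\hat g)=\max_{s\equiv\pm1}\ \min_{\lambda\in[0,1]}\mathsf L(f,\hat g,s,\lambda),\qquad \mathsf{ECE}^\star(f,\hat g)=\max_{s}\ \min_{\lambda\in[0,1]}\mathsf L(f,\hat g,s,\lambda).$$

**Lemma 4.1.** *Fix a distribution of $(X,Y)$, a model $f$ and a proxy $\hat g$. Over all groups $g$ compatible with $\hat g$,*
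$$\max_g\mathsf{AE}(f,g)=\mathsf{AE}^\star(f,\hat g)\le \mathsf{AE}(f,\hat g)+\mathsf F(f,\hat g),$$
$$\max_g\mathsf{ECE}(f,g)=\mathsf{ECE}^\star(f,\hat g)\le \mathsf{ECE}(f,\hat g)+\mathsf F(f,\hat g).$$
*If only groups with error exactly $\varepsilon$ are admitted, the same holds with $\lambda$ ranging over $[-1,1]$.*

The proof is in Appendix B.1. To describe the size of these worst cases, let
$$\rho(T,\hat g)=\min\{\varepsilon,\ R(T,\hat g)\},\qquad \Delta(f,\hat g)=\mathsf{ECE}(f,\hat g)+\mathsf{ECE}(f,1-\hat g),$$
where $R(T,\hat g)$ is the Bayes error given the pair $(T,\hat g)$.

**Lemma 4.2.** *Fix a distribution of $(X,Y)$ and a proxy $\hat g$.*

*(a) For every deterministic model $f$, with $\rho=\rho(f,\hat g)$,*
$$\mathsf{ECE}^\star(f,\hat g)\le\Delta(f,\hat g)+\min\{\rho(1-\rho),\ \mathsf{MSE}(f)\}.$$

*(b) For every statistic $T$ and every $(T,\hat g)$-model $h$, randomized or not,*
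$$\mathsf{AE}^\star(h,\hat g)\ge \tfrac12\,\rho(T,\hat g).$$
*This is witnessed by a group whose error is exactly $\varepsilon$.*

The proof is in Appendix B.2. We make two remarks. First, suppose that $f$ is calibrated on the proxy and on its complement, a condition we can check and enforce. Then part (a) replaces $\sqrt{\mathsf{MSE}\cdot\varepsilon}$ by $\mathsf{MSE}$, which is smaller whenever $0<\mathsf{MSE}<\varepsilon$. The model that attains the square root in [BCYS25] is miscalibrated outside the proxy group. Second, part (b) applies to all models, including those that are deliberately biased on the proxy in order to hedge against its errors.

Our main theorem collects these facts for all groups. Define
$$\beta^\star(f)=\max_{\hat g\in\hat{\mathcal G}}\mathsf{AE}^\star(f,\hat g),\qquad\gamma^\star(f)=\max_{\hat g\in\hat{\mathcal G}}\mathsf{ECE}^\star(f,\hat g).$$

**Theorem 4.3.** *Fix a distribution of $(X,Y)$, and let $\hat{\mathcal G}$ be the proxies of $\mathcal G$.*

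*(a) Every model $f$ is $(\mathcal G,\beta^\star(f))$-MA and $(\mathcal G,\gamma^\star(f))$-MC, and*
$$\beta^\star(f)\le\beta(f),\qquad \gamma^\star(f)\le\gamma(f).$$
*For every $f$, each of the levels $\beta^\star(f)$ and $\gamma^\star(f)$ is attained by some choice of compatible groups.*

*(b) Let $\rho=\min\{\max_{\hat g}\mathsf{err}(\hat g),\,R(X)\}$. Then*
$$\frac\rho2\ \le\ \inf_{h\ \mathrm{randomized}}\beta^\star(h)\ \le\ \inf_{f\ \mathrm{deterministic}}\gamma^\star(f)\ \le\ \rho(1-\rho).$$
*For every $\rho\in(0,1/2]$, there is an instance where both infima equal $\rho/2$, and one where both equal $\rho(1-\rho)$.*

The proof is in Appendix B.3. Part (a) gives the smallest guarantee that is valid for all compatible groups, and Section 6 shows that its improvement over (2) is unbounded. Part (b) identifies when further modeling is futile: a guarantee below $\rho/2$ requires better features or more information about the groups.

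The formula for $\mathsf{ECE}^\star$ involves exponentially many sign patterns. This is a real obstacle for exact evaluation, but not for approximation.

**Theorem 4.4.** *Let $f$ be deterministic with $m$ values, and let the law of $(f,\hat g,Y)$ and $\varepsilon$ be given as rational numbers.*

*(a) $\mathsf{AE}^\star(f,\hat g)$ can be computed with $O(m\log m)$ arithmetic operations.*

*(b) For $\tau\in(0,1]$, a number between $\mathsf{ECE}^\star(f,\hat g)$ and $(1+\tau)\mathsf{ECE}^\star(f,\hat g)$ can be computed with $O(m^3/\tau^2)$ arithmetic operations.*

*(c) Computing $\mathsf{ECE}^\star(f,\hat g)$ exactly is NP-hard.*

The proof is in Appendix B.4. The approximation in (b) errs upward, so it is always a valid guarantee.

## 5 Minimizing Worst-Case Violations

We now adjust the model. Let $T$ be a statistic with finitely many values, such as the prediction of an initial deterministic model $f$. For $\alpha\in(0,1)$, let $V_\alpha$ be the set of multiples of $1/\lceil1/\alpha\rceil$ in $[0,1]$.

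> **Algorithm 1: Two-Sided Proxy Boosting**
>
> 1. **Input:** statistic $T$, proxies $\hat{\mathcal G}$, accuracy $\alpha$.
> 2. Let $\hat f$ be the model of least MSE among $\mathbb E[Y\mid T,\hat g]$, $\hat g\in\hat{\mathcal G}$.
> 3. **While** some $\hat g$ has $\Delta(\hat f,\hat g)>\alpha$, replace $\hat f$ by $\mathbb E[Y\mid \hat f,\hat g]$ rounded to the nearest point of $V_\alpha$.
> 4. **Return** $\hat f$.

**Theorem 5.1.** *Algorithm 1 stops within $1/(3\alpha^2)$ rounds and returns a deterministic model with $\mathsf{MSE}(\hat f)\le\mathsf{MSE}(\eta_T)$. For every proxy $\hat g$ and every $(T,\hat g)$-model $h$, with $\rho=\rho(T,\hat g)$,*
$$\mathsf{ECE}^\star(\hat f,\hat g)\ \le\ \rho(1-\rho)+\alpha\ \le\ 2\,\mathsf{AE}^\star(h,\hat g)+\alpha .$$

The proof is in Appendix B.5. The algorithm never reads the error rates, so one output satisfies this guarantee for all error rates at once. The competitor may randomize, may know the error rates, and is charged only for its bias. If $T$ determines $f$, then $\mathsf{MSE}(\hat f)\le \mathsf{MSE}(f)$. If $T$ also determines the proxies, the competitors include every post-processing of $f$ and the proxies.

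No method that outputs deterministic models can guarantee a smaller factor.

**Theorem 5.2.** *Fix a rational $\delta\in(0,1/8]$. In the following instances, all proxies have the same error $\varepsilon>0$.*

*(a) There is an instance with $X$ uniform on $[0,1]$ and three proxies in which some randomized model has $\gamma^\star\le(\frac12+\delta)\varepsilon$, while every deterministic model has $\gamma^\star\ge(1-2\delta)\varepsilon$.*

*(b) Given a finitely supported instance, it is NP-hard to distinguish whether some deterministic model has $\gamma^\star\le(\frac12+\delta)\varepsilon$, or every deterministic model has $\gamma^\star\ge(1-2\delta)\varepsilon$. This holds even when $1/\varepsilon$ is polynomial in the size of the instance.*

*In both parts $\varepsilon\le R(X)$, and the model achieving $(\frac12+\delta)\varepsilon$ is $(\hat{\mathcal G},0)$-MC.*

The proof is in Appendix B.6. Part (a) contrasts with the case of observed groups, where continuous features can substitute for random coins. Here they cannot: a hidden group may depend on the features in any way, but it cannot depend on the coins.

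To exploit randomization efficiently, we exchange the maximum and the minimum:
$$\overline{\mathsf{ECE}}(f,\hat g)=\min_{\lambda\in[0,1]}\max_s\mathsf L(f,\hat g,s,\lambda),\qquad\bar\gamma(f)=\max_{\hat g\in\hat{\mathcal G}}\overline{\mathsf{ECE}}(f,\hat g).$$
By Lemma A.1, this is the best valid bound that is concave and nondecreasing in the proxy error. The per-group bounds in (2) have both properties, so $\gamma^\star\le\bar\gamma\le\gamma$.

> **Algorithm 2: Randomized Minimax Post-Processing**
>
> 1. **Input:** statistic $T$, proxies and their errors, MSE budget $\mu$, accuracy $\alpha$.
> 2. Minimize $z$ over $T$-models $\hat f$ with values in $V_\alpha$ and prices $\lambda_{\hat g}\in[0,1]$, subject to $\mathsf{MSE}(\hat f)\le\mu+\alpha$ and $\mathsf L(\hat f,\hat g,s,\lambda_{\hat g})\le z$ for all $\hat g$ and $s$.
> 3. **Return** $\hat f$.

This program has exponentially many constraints. However, for a fixed binary label $y$, the residuals $v-y$ all have the same sign. This makes $\mathsf L$ supermodular in $s$, so a violated constraint can be found in polynomial time.

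The same observation gives more if the developer reports each proxy's error on each cell $\{T=t\}$, which can be done without labels. When $T$ determines the proxies, this amounts to reporting $\mathbb P[g=1\mid T]$. Let $\gamma^\circ(f)$ be the worst-case MC violation over all groups that agree with such a report.

**Theorem 5.3.** *Let $T$ take finitely many values and determine all proxies, let $\mu\ge\mathsf{MSE}(\eta_T)$, and let $\mathcal H$ be the set of all $T$-models with MSE at most $\mu$. Suppose the law of $(T,Y)$ and the other inputs are given as rational numbers. Each part below yields a $T$-model $\hat f$ with $\mathsf{MSE}(\hat f)\le\mu+\alpha$, and "polynomial" refers to the input length and $1/\alpha$.*

*(a) Algorithm 2 runs in polynomial time and gives $\gamma^\star(\hat f)\le\bar\gamma(\hat f)\le\inf_{\mathcal H}\bar\gamma+\alpha$. If every proxy error is at most $R(T)$, then for all $h\in\mathcal H$,*
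$$\gamma^\star(\hat f)\le\tfrac32\,\gamma^\star(h)+\tfrac52\max_{\hat g\in\hat{\mathcal G}}\mathsf{ECE}(h,\hat g)+\alpha .$$

*(b) Given cellwise errors, $\gamma^\circ(\hat f)\le\inf_{\mathcal H}\gamma^\circ+\alpha$ can be achieved in polynomial time.*

*(c) $\gamma^\star(\hat f)\le\inf_{\mathcal H}\gamma^\star+\alpha$ can be achieved in time $2^{O(1/\alpha)}$ times a polynomial. The time is polynomial if every proxy error is at most the smallest positive probability $\mathbb P[T=t,Y=y]$.*

*(d) $\beta^\star(\hat f)\le\inf_{\mathcal H}\beta^\star+\alpha$ can be achieved in polynomial time by a deterministic model.*

The proof is in Appendix B.7. In particular, suppose the proxy errors are at most the Bayes error and the competitors are multicalibrated on the proxies. Then a randomized output achieves the factor $3/2$ in polynomial time, whereas Theorem 5.2 rules out every factor below two for deterministic outputs.

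## 6 Examples

The following values are calculated from the formulas above.

### 6.1 Rare Outcomes

Let $X$ be a fair bit and $\hat g(X)=X$. Let $Y$ be independent of $X$ with prevalence $p\le1/2$, and let $f\equiv p$. For either sign $s$, the variable $(1-2\hat g)r_s$ equals $1-p$ with probability $p/2$, equals $p$ with probability $(1-p)/2$, and is otherwise negative. By (5) in Appendix B.1,
$$\beta^\star(f)=\gamma^\star(f)=(1-p)\min\{\varepsilon,p/2\}+p\,(\varepsilon-p/2)_+ .$$
For $\varepsilon=0.1$ this gives:

| Prevalence $p$ | $\gamma(f)$ from [BCYS25] | $\gamma^\star(f)$ | Lower bound $\rho/2$ for all models |
|---|---|---|---|
| 0.3 | 0.1000 | 0.0700 | 0.0500 |
| 0.1 | 0.0949 | 0.0500 | 0.0500 |
| 0.01 | 0.0315 | 0.0059 | 0.0050 |
| 0.001 | 0.0100 | 0.0006 | 0.0005 |

The ratio $\gamma/\gamma^\star$ grows like $p^{-1/2}$ as $p\to0$. Post-processing cannot lower $\gamma$ here, because $f$ already has the least possible MSE and no violation on the proxy.

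### 6.2 Lowering the Bound Can Raise the Worst Case

Let $X$ take two equally likely values, with $\eta_X=\delta$ and $\eta_X=1-\delta$ for a small $\delta>0$. Use the single proxy $\hat g\equiv1$ with $\varepsilon=\delta/2$. The constant model $f\equiv\frac12+\delta\varepsilon$ has $\gamma^\star(f)\le(\frac12+2\delta)\varepsilon$.

Replacing $f$ by $\eta_X$ strictly lowers both the MSE and the violation on the proxy, so it lowers $\gamma$. Yet the group that omits exactly the positive labels at the first point is compatible, and it shows that $\gamma^\star(\eta_X)\ge(1-\delta)\varepsilon$. The worst case nearly doubles.

## 7 Conclusion

We determined the worst-case multiaccuracy and multicalibration violations that are consistent with proxy error rates. The best achievable guarantee is governed by the smaller of the proxy error and the Bayes error. Deterministic post-processing reaches it within a factor of two, and improving on that factor in general requires randomization.

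One algorithmic question remains open. With only one error rate per proxy, our general method for reaching the exact randomized MC optimum takes time exponential in $1/\alpha$. We do not know whether this is necessary, or whether the factor $3/2$ can be lowered in polynomial time.

## Impact Statement

These guarantees depend on the reported error rates being valid for the population on which the model is used. Minimizing the worst case can favor less informative predictions, which is why Algorithm 2 has an MSE budget. Randomized models can give identical individuals different predictions, and this may be unacceptable in some applications.

## A Additional Theoretical Results

For a fixed model and proxy, let $W(e)$ denote $\mathsf{ECE}^\star(f,\hat g)$ computed with $e\in[0,1]$ in place of $\varepsilon$.

**Lemma A.1.** *Fix a model $f$ and a proxy $\hat g$.*

*(a) $\overline{\mathsf{ECE}}(f,\hat g)=\min_{\lambda\in[0,1]}\big\{\lambda\varepsilon+\max_{e\in[0,1]}(W(e)-\lambda e)\big\}$.*

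*(b) $W(\varepsilon)\le\overline{\mathsf{ECE}}(f,\hat g)\le U(\varepsilon)$ for every concave nondecreasing function $U\ge W$ on $[0,1]$.*

*(c) If $W(\varepsilon)\ge\varepsilon/2$, then $\overline{\mathsf{ECE}}(f,\hat g)\le\frac32W(\varepsilon)+\frac52\mathsf{ECE}(f,\hat g)$.*

**Lemma A.2.** *Fix a statistic $T$ with $N$ values, and estimate the law of $(T,Y)$ by the empirical law of $n$ independent samples. With probability at least $1-\xi$, the resulting estimates of $\mathsf{MSE}$, $\mathsf{AE}^\star$, $\mathsf{ECE}^\star$ and $\overline{\mathsf{ECE}}$ have error at most*
$$\sqrt{2N/n}+\sqrt{2\ln(1/\xi)/n},$$
*simultaneously for all $T$-models and all proxies determined by $T$.*

Both lemmas are proved in Appendix B.8.

## B Proofs

Throughout, write $u_s=(1-2\hat g)r_s$. Then $|u_s|=|r_s|\le1$, and
$$\mathsf L(f,\hat g,s,\lambda)=\mathbb E[\hat g\,r_s]+\lambda\varepsilon+\mathbb E[(u_s-\lambda)_+].$$

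### B.1 Proof of Lemma 4.1

*Step 1: The variational formula.* Let $u$ be a function of $(X,Y)$ with $|u|\le 1$, and let $e\in[0,1]$. With $q$ ranging over functions of $(X,Y)$, we have
$$\mathsf{Top}_e(u):=\max\{\mathbb E[qu]:0\le q\le1,\ \mathbb E[q]\le e\}=\min_{\lambda\in[0,1]}\{\lambda e+\mathbb E[(u-\lambda)_+]\}.\tag{4}$$
Indeed, for every feasible $q$ and $\lambda$,
$$\mathbb E[qu]=\lambda\mathbb E[q]+\mathbb E[q(u-\lambda)]\le\lambda e+\mathbb E[(u-\lambda)_+].$$
If $\mathbb P[u>0]\le e$, equality holds for $\lambda=0$ and $q=\mathbf 1\{u>0\}$. Otherwise choose $\lambda\in(0,1]$ with $\mathbb P[u>\lambda]\le e\le\mathbb P[u\ge\lambda]$. Equality then holds if $q$ is $1$ on $\{u>\lambda\}$, is $0$ on $\{u<\lambda\}$, and on $\{u=\lambda\}$ is a constant that makes $\mathbb E[q]=e$.

Under the constraint $\mathbb E[q]=e$, the inequality holds for every real $\lambda$, and the last construction attains it for some $\lambda\in[-1,1]$. This gives the variant for exact errors.

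*Step 2: The worst case.* For a group $g$, let $q=\mathbb P[g\ne\hat g\mid X,Y]$, so that $\mathbb E[g\mid X,Y]=\hat g+(1-2\hat g)q$. Compatible groups give exactly the functions $0\le q\le1$ with $\mathbb E[q]\le\varepsilon$. Since the model's coins are independent of $(X,Y,g)$,
$$\mathsf{ECE}(f,g)=\max_s\mathbb E[g\,r_s]=\max_s\{\mathbb E[\hat g\,r_s]+\mathbb E[q\,u_s]\}.$$
Maximizing over $q$ and using (4),
$$\max_g\mathsf{ECE}(f,g)=\max_s\{\mathbb E[\hat g\,r_s]+\mathsf{Top}_\varepsilon(u_s)\}=\mathsf{ECE}^\star(f,\hat g).\tag{5}$$

*Step 3: The comparison.* We have $|\mathbb E[\hat g\,r_s]|\le\mathsf{ECE}(f,\hat g)$ and $\mathbb E[qu_s]\le\varepsilon$. Also $\mathbb E[q^2]\le\varepsilon$, and $\mathbb E[u_s^2]\le\mathsf{MSE}(f)$ by Jensen's inequality. Cauchy–Schwarz therefore gives $\mathbb E[qu_s]\le\sqrt{\mathsf{MSE}(f)\,\varepsilon}$.

Restricting to constant $s$ in Steps 2 and 3 proves the statements for $\mathsf{AE}$. The whole proof applies to every $\varepsilon\in[0,1]$. ∎

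### B.2 Proof of Lemma 4.2

*Step 1: The upper bound.* Let $C=(f,\hat g)$, and note that
$$\Delta(f,\hat g)=\mathbb E|f-\eta_C|.\tag{6}$$
For a compatible group $g$,
$$\mathbb E[g(f-Y)\mid C]=\mathbb E[g\mid C]\,(f-\eta_C)-\operatorname{Cov}(g,Y\mid C).$$
Since $C$ determines $f$, it follows that $\mathsf{ECE}(f,g)\le\Delta(f,\hat g)+\mathbb E|\operatorname{Cov}(g,Y\mid C)|$.

For binary variables $A,B$ with $A$ nonconstant,
$$\operatorname{Cov}(A,B)=\operatorname{Var}(A)\,\big(\mathbb E[B\mid A=1]-\mathbb E[B\mid A=0]\big).$$
Hence $|\operatorname{Cov}(A,B)|\le\min\{\operatorname{Var}A,\operatorname{Var}B\}$ for all binary $A,B$. It remains to bound the two conditional variances. Since $C$ determines $\hat g$ and $\varepsilon\le1/2$,
$$\mathbb E[\operatorname{Var}(g\mid C)]=\mathbb E[\operatorname{Var}(\mathbf 1\{g\ne\hat g\}\mid C)]\le\operatorname{Var}(\mathbf 1\{g\ne\hat g\})\le\varepsilon(1-\varepsilon).$$
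Moreover, $\mathbb E[\operatorname{Var}(Y\mid C)]=\mathsf{MSE}(\eta_C)$ is at most $\mathsf{MSE}(f)$, and at most $R(C)(1-R(C))$ by (1). As $t(1-t)$ increases on $[0,1/2]$, part (a) follows.

*Step 2: Two compatible groups.* Now let $C=(T,\hat g)$, $\eta=\eta_C$ and $\rho=\rho(T,\hat g)$. We may assume $\rho>0$. Put
$$b=\frac{\rho}{R(C)}\min\{\eta,1-\eta\},$$
so that $b\le\min\{\eta,1-\eta\}$ and $\mathbb E[b]=\rho$. Since $\rho\le\varepsilon\le1-\rho$, there is a constant $\theta\in[0,1]$ for which $q=(1-\theta)b+\theta(1-b)$ has mean $\varepsilon$. Set $\pi=\hat g+(1-2\hat g)q$. This is a function of $C$ with $b\le\pi\le1-b$.

Define $g^+$ and $g^-$ by the two extremal couplings with $Y$ given $C$. Both satisfy $\mathbb E[g^\pm\mid C]=\pi$, and
$$\mathbb E[g^+Y\mid C]=\min\{\pi,\eta\},\qquad\mathbb E[g^-Y\mid C]=(\pi+\eta-1)_+ .$$
Each prescription is a valid $2\times2$ probability table, so each group can be sampled given $(C,Y)$. Both groups differ from $\hat g$ with probability $\mathbb E[q]=\varepsilon$.

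*Step 3: The lower bound.* Since $h$ is a $C$-model, $\mathbb E[g^+h]=\mathbb E[g^-h]$. Therefore
$$\mathbb E[g^-(h-Y)]-\mathbb E[g^+(h-Y)]=\mathbb E[\min\{\pi,1-\pi,\eta,1-\eta\}]\ge\mathbb E[b]=\rho .$$
One of the two terms on the left has absolute value at least $\rho/2$. ∎

### B.3 Proof of Theorem 4.3

Part (a) follows from Lemma 4.1. Worst-case groups for different proxies can be sampled independently given $(X,Y)$ and stored as coordinates of $Z$.

In part (b), the first inequality is Lemma 4.2(b) with $T=X$, and the second follows from $\mathsf{AE}\le\mathsf{ECE}$. For the third, let $f$ be $\eta_X$ rounded to $V_\alpha$. Then $\Delta(f,\hat g)\le\mathbb E|f-\eta_X|\le\alpha/2$, and $\mathsf{MSE}(f)\le R(X)(1-R(X))+\alpha^2/4$ by (1). Lemma 4.2(a) gives $\gamma^\star(f)\le\rho(1-\rho)+\alpha/2+\alpha^2/4$. Let $\alpha\to0$.

For sharpness, let $X$ be constant, let $\mathbb P[Y=1]=\rho$, and let all errors equal $\rho$. With the single proxy $\hat g\equiv0$, the model $f\equiv1/2$ has $\gamma^\star(f)=\rho/2$. With the two proxies $0$ and $1$, the groups $Y$ and $1-Y$ are respectively compatible. A model with mean prediction $v$ then has
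$$\beta^\star\ge\max\{\rho(1-v),(1-\rho)v\}\ge\rho(1-\rho).\qquad∎$$

### B.4 Proof of Theorem 4.4

*Step 1: Multiaccuracy.* The variable $u_s$ takes at most $4m$ values, so $\mathsf{Top}_\varepsilon(u_s)$ can be computed by sorting. Only two sign patterns are needed.

*Step 2: The approximation scheme.* The case $\varepsilon=0$ is immediate, so assume $\varepsilon>0$. Let $\phi_v(e)$ be the largest value of $|\mathbb E[g(v-Y)\mathbf 1\{f=v\}]|$ subject to $\mathbb P[g\ne\hat g,f=v]\le e$. It is nondecreasing in $e$. It can be evaluated in constant time by trying both signs and filling the four atoms of level $v$ greedily. Different levels involve disjoint events, so
$$W(e)=\max\Big\{\sum_v\phi_v(e_v):e_v\ge0,\ \sum_ve_v\le e\Big\}.$$

Let $d=\tau\varepsilon/(2m)$ and $c=1+\tau/2$. Let $M$ be the maximum of $\sum_v\phi_v(e_v)$ over nonnegative multiples $e_v$ of $d$ with $\sum_ve_v\le c\varepsilon$. Dynamic programming over the levels and the budget spent computes $M$ in $O(m\cdot(m/\tau)^2)$ operations. Rounding an optimal allocation upward shows that $W(\varepsilon)\le M\le W(c\varepsilon)$.

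Dividing $q$ by $c$ in (4) gives $\mathsf{Top}_{c\varepsilon}\le c\,\mathsf{Top}_\varepsilon$. Hence, for every $s$,
$$\mathbb E[\hat g\,r_s]+\mathsf{Top}_{c\varepsilon}(u_s)\le cW(\varepsilon)-(c-1)\mathbb E[\hat g\,r_s]\le(2c-1)W(\varepsilon),$$
where we used $|\mathbb E[\hat g\,r_s]|\le\mathsf{ECE}(f,\hat g)\le W(\varepsilon)$. Thus $M\le(1+\tau)W(\varepsilon)$.

*Step 3: Hardness.* Subset Sum asks whether some subset of given positive integers $a_1,\dots,a_n$ has sum $B$. It is NP-complete [GJ79], and by taking complements we may assume $B\le\frac12\sum_ia_i$.

Use the levels $v_i=\frac12+\frac i{4n}$, and set $c_i=\frac12(v_i-\frac12)a_i$. At level $v_i$, put weight $a_i$ on $(\hat g,Y)=(0,0)$ and weight $c_i/(1-v_i)$ on $(\hat g,Y)=(1,1)$. Normalize by the total weight $\Sigma$, and set $\varepsilon=B/\Sigma$.

Suppose $g$ differs from $\hat g$ on weights $x_i\le a_i$ and $y_i$ of these two atoms. Its unnormalized bias at level $v_i$ is $z_i=-c_i+v_ix_i+(1-v_i)y_i$. We have $-z_i\le c_i+\frac12(x_i+y_i)$, with equality exactly when $x_i=y_i=0$. We also have
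$$z_i-c_i-\tfrac12(x_i+y_i)=(v_i-\tfrac12)(x_i-a_i-y_i)\le0,$$
with equality exactly when $x_i=a_i$ and $y_i=0$.

Compatibility means $\sum_i(x_i+y_i)\le B$. So $\Sigma\cdot\mathsf{ECE}^\star(f,\hat g)\le\sum_ic_i+B/2$, with equality if and only if some subset has sum $B$. ∎

### B.5 Proof of Theorem 5.1

Consider a round that uses $\hat g$. Let $\eta=\mathbb E[Y\mid\hat f,\hat g]$, and let $f'$ be its rounding. Both $\hat f$ and $f'$ are functions of $(\hat f,\hat g)$. By orthogonality and (6),
$$\mathsf{MSE}(\hat f)-\mathsf{MSE}(f')=\mathbb E[(\hat f-\eta)^2]-\mathbb E[(f'-\eta)^2]\ge\Delta(\hat f,\hat g)^2-\frac{\alpha^2}4>\frac{3\alpha^2}4 .$$
The initial MSE is at most $1/4$, so there are at most $1/(3\alpha^2)$ rounds.

At termination, every proxy satisfies $\Delta(\hat f,\hat g)\le\alpha$ and $\mathsf{MSE}(\hat f)\le\mathsf{MSE}(\eta_{(T,\hat g)})\le\mathsf{MSE}(\eta_T)$. With $R=R(T,\hat g)$, Lemma 4.2(a) and (1) give
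$$\mathsf{ECE}^\star(\hat f,\hat g)\le\alpha+\min\{\varepsilon(1-\varepsilon),R(1-R)\}=\alpha+\rho(1-\rho).$$
Lemma 4.2(b) gives $\rho\le2\,\mathsf{AE}^\star(h,\hat g)$. ∎

### B.6 Proof of Theorem 5.2

We use two facts. First, a proxy is compatible with itself, so $\mathsf{ECE}(h,\hat g)\le\gamma^\star(h)$. Second, suppose $h$ is $(\hat{\mathcal G},0)$-MC and its mean prediction $\bar h(x)$ is within $\delta$ of $1/2$ for all $x$. Then $\mathbb E[\hat g\,r_s]=0$. Since the residuals $v-y$ share a sign, we also have $|r_s(x,y)|\le|\bar h(x)-y|\le\frac12+\delta$. By (5),
$$\gamma^\star(h)\le(\tfrac12+\delta)\varepsilon.\tag{7}$$

*Step 1: The instance for (a).* Let $c=1/(3+\delta)$, and split $[0,1]$ into intervals $A,B,H$ of lengths $(1+\delta)c,\,c,\,c$. Let $\eta_X=\delta$ on $A\cup B$ and $\eta_X=1-\delta$ on $H$. The proxies are $\mathbf 1_{A\cup H}$, $\mathbf 1_{B\cup H}$ and $0$. Their error is $\varepsilon=\delta^2/12$, which is less than $R(X)=\delta$.

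Consider the model that predicts $1/2$ on $B\cup H$, and on $A$ predicts $1/2$ with probability $1/(1+\delta)$ and $\delta$ otherwise. Within each nonzero proxy, the level $1/2$ contains mass $c$ with label mean $\delta$ and mass $c$ with label mean $1-\delta$. The level $\delta$ has label mean $\delta$. So the model is $(\hat{\mathcal G},0)$-MC, and (7) applies.

*Step 2: Deterministic models in (a).* Let $h$ be deterministic. We may assume $\gamma^\star(h)\le\varepsilon$. Write $a_v=\mathbb P[X\in A,h=v]$ and $b_v=\mathbb P[X\in B,h=v]$. Subtracting the biases on the two nonzero proxies cancels the contribution of $H$, so
$$\sum_v|(v-\delta)(a_v-b_v)|\le2\varepsilon .$$
Hence $\sum_{v>2\delta}a_v\le c+2\varepsilon/\delta$, and so $\sum_{v\le2\delta}a_v\ge\delta c-2\varepsilon/\delta$. Since $c\ge1/4$,
$$\mathbb P[h\le2\delta,\ Y=1]\ge\delta^2c-2\varepsilon\ge\varepsilon .$$
Because $h$ is deterministic, this event depends only on $(X,Y)$. A group of mass $\varepsilon$ inside it is compatible with the proxy $0$ and has bias at least $(1-2\delta)\varepsilon$ in absolute value.

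*Step 3: The instance for (b).* In 3-Partition, we are given integers $a_1,\dots,a_{3n}\in(B/4,B/2)$ with sum $nB$, where $B$ is a positive integer. We must decide whether they can be split into $n$ sets of sum $B$. This is NP-complete even when $B$ is polynomially bounded in $n$ [GJ79]. Create the following points, for $i\le 3n$ and $l\le n$:

| Point | Weight $w$ | Label mean $\eta$ |
|---|---|---|
| $x_i$ | $a_i$ | $\delta$ |
| $b_l$ | $B$ | $\delta$ |
| $c_l$ | $B(1+t_l)$, where $t_l=\delta l/n$ | $1-\delta$ |

Normalize by the total weight $\Sigma$. The proxies are $0$, the pairs $P_l=\{b_l,c_l\}$, and the set $Q$ of all the points $x_i$ and $c_l$. Put $\kappa=\delta/(20n)$ and $\varepsilon=\kappa/\Sigma$. Then $1/\varepsilon$ is polynomially bounded, and $\varepsilon\le\delta=R(X)$.

The label mean on $P_l$ is
$$v_l=\tfrac12+\big(\tfrac12-\delta\big)\frac{t_l}{2+t_l}\in\big[\tfrac12,\tfrac12+\delta\big].$$
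The derivative of $t/(2+t)$ is at least $2/9$ on $[0,1]$, so $v_{l+1}-v_l\ge\delta/(18n)>\kappa$.

If a valid partition exists, predict $v_l$ on $P_l$ and on the points $x_i$ of the $l$-th set. This model is $(\hat{\mathcal G},0)$-MC, and (7) applies.

*Step 4: Recovering a partition.* Conversely, let $h$ be deterministic with $\gamma^\star(h)<(1-2\delta)\varepsilon$. Every atom $(x,y)$ has probability at least $\delta/\Sigma\ge\varepsilon$. A group of mass $\varepsilon$ inside it is compatible with $0$ and has violation $\varepsilon|h(x)-y|$. Hence $h(x)>2\delta$ for all $x$. In addition, for every proxy $P$ and value $v$,
$$\Big|\sum_{x\in P:\ h(x)=v}w(x)(v-\eta(x))\Big|\le\kappa.\tag{8}$$

If $h(b_l)\ne h(c_l)$, then the sum in (8) for $P_l$ at $v=h(b_l)$ exceeds $B\delta>\kappa$. So $h(b_l)$ and $h(c_l)$ have a common value $v'_l$, and (8) gives $|v'_l-v_l|\le\kappa/2$. In particular, the values $v'_l$ are distinct.

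Let $S_l$ be the sum of the $a_i$ with $h(x_i)=v'_l$. Subtracting the sums in (8) for $Q$ and $P_l$ at $v'_l$ gives
$$(v'_l-\delta)\,|S_l-B|\le2\kappa<\delta .$$
Since $v'_l-\delta>\delta$ and $S_l$ is an integer, $S_l=B$. These $n$ disjoint sets have total sum $nB$, so they form a valid partition. ∎

### B.7 Proof of Theorem 5.3

We use two results from [GLS88]. A submodular set function with rational values of polynomial bit length can be minimized in polynomial time, given an evaluation oracle. A linear function can be minimized in polynomial time over a rational polytope whose defining inequalities have polynomial bit length, given a polynomial-time separation oracle.

Let $N$ be the number of values of $T$. The MSE and the values $r_s(t,y)$ are linear in the variables $K(v\mid t)$.

*Step 1: Discretization.* Let $h\in\mathcal H$, and let $h'$ round the output of $h$ to $V_\alpha$. Each prediction moves by at most $\alpha/2$, so $\mathsf{MSE}(h')\le\mu+\alpha$. Each level of $h'$ is a union of levels of $h$. By the triangle inequality, $\mathsf{ECE}(h',g)\le\mathsf{ECE}(h,g)+\alpha/2$ for every group $g$, and likewise for $\mathsf{AE}$.

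So rounding increases $\beta^\star$, $\gamma^\star$ and $\gamma^\circ$ by at most $\alpha/2$. By Lemma A.1(a), the same holds for $\bar\gamma$. It therefore suffices to minimize each objective exactly over $V_\alpha$-valued $T$-models with MSE at most $\mu+\alpha$. This set is nonempty because $\eta_T\in\mathcal H$.

*Step 2: Supermodularity.* Identify $s$ with $S=\{v:s(v)=1\}$. If $\varphi$ is convex and the coefficients $c_v$ are all nonnegative or all nonpositive, then
$$S\mapsto\varphi\Big(\sum_vc_vs(v)\Big)\tag{9}$$
is supermodular. To see this, assume $c_v\ge0$, reflecting $\varphi$ if necessary. Adding $v$ to $S$ changes the value by $\varphi(a+2c_v)-\varphi(a)$, where $a$ is the current argument. This increment is nondecreasing in $a$, and $a$ is nondecreasing in $S$.

*Step 3: Part (a).* The coefficient of $s(v)$ in $r_s(t,y)$ is $K(v\mid t)(v-y)$. It is nonnegative for all $v$ if $y=0$, and nonpositive for all $v$ if $y=1$. The integrand in (3) is convex in $r_s$. So, apart from the constant $\lambda\varepsilon$, $\mathsf L$ is a nonnegative combination of $2N$ functions of the form (9). Its maximum over $s$ can thus be found in polynomial time.

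Each constraint $\mathsf L\le z$ is equivalent to the family of linear inequalities in $(K,\lambda_{\hat g},z)$ obtained by choosing one term of the maximum at each atom $(t,y)$. These inequalities have polynomial bit length, and we may restrict $z$ to $[0,2]$. To separate, first check the explicit linear constraints. Then, for each proxy, find a maximizing $s$ and choose the larger term at each atom. This yields a violated inequality whenever one exists. Hence Algorithm 2 minimizes $\bar\gamma$ in polynomial time.

If every proxy error is at most $R(T)$, Lemma 4.2(b) gives $\mathsf{ECE}^\star(h,\hat g)\ge\varepsilon/2$ for each proxy and each $h\in\mathcal H$. Lemma A.1(c) then gives $\bar\gamma(h)\le\frac32\gamma^\star(h)+\frac52\max_{\hat g}\mathsf{ECE}(h,\hat g)$, which completes part (a).

*Step 4: Part (b).* Fix a group, and write
$$p_t=\mathbb P[T=t],\quad\pi_t=\mathbb E[g\mid T=t],\quad\eta_t=\mathbb E[Y\mid T=t],\quad J_t=\mathbb E[gY\mid T=t].$$
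Given the report, the numbers $J_t$ range independently over the intervals from $J_t^-=(\pi_t+\eta_t-1)_+$ to $J_t^+=\min\{\pi_t,\eta_t\}$. Also,
$$\mathsf{ECE}(f,g)=\max_s\sum_tp_t\sum_vs(v)K(v\mid t)(v\pi_t-J_t).$$
With $\sigma_t=\sum_vs(v)K(v\mid t)$, the worst case for this group is therefore
$$\max_s\sum_tp_t\Big[\pi_t\sum_vs(v)K(v\mid t)\,v+\max\{-J^-_t\sigma_t,\,-J^+_t\sigma_t\}\Big].$$
The expression being maximized is a linear function of $s$ plus functions of the form (9). For fixed $s$, it is a sum of maxima of linear functions of $K$. The separation argument of Step 3 therefore minimizes $\gamma^\circ$ in polynomial time.

*Step 5: Parts (c) and (d).* In Algorithm 2, use a separate price $\lambda_{\hat g,s}$ for each sign pattern. The program then minimizes $\gamma^\star$. With $2N$ auxiliary variables for each pair $(\hat g,s)$, it is a linear program of size $2^{|V_\alpha|}$ times a polynomial.

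Now suppose each error is at most every positive probability $\mathbb P[T=t,Y=y]$. For a given proxy, the masses $d(t,y)=\mathbb P[g\ne\hat g,T=t,Y=y]$ on the positive atoms range over the full simplex $\{d\ge0,\ \sum d\le\varepsilon\}$. Since $\mathsf{ECE}(f,g)$ is convex in $d$, its maximum is attained at one of at most $2N+1$ vertices. At each vertex, it is a sum of $|V_\alpha|$ absolute values of linear functions of $K$. This gives a linear program of polynomial size, and proves (c).

For (d), keep only the two constant sign patterns in the program with separate prices. Then replace the solution by its mean prediction. This leaves every $\mathsf{AE}(\hat f,g)$ unchanged and does not increase the MSE. ∎

### B.8 Proofs of Lemmas A.1 and A.2

*Step 1: Lemma A.1(a).* For $\lambda\ge0$, let $A(\lambda)=\max_{e\in[0,1]}(W(e)-\lambda e)$. By (5),
$$A(\lambda)=\max_s\max_{0\le q\le1}\mathbb E[\hat g\,r_s+q(u_s-\lambda)]=\max_s\mathbb E[\hat g\,r_s+(u_s-\lambda)_+].$$
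This proves (a). It also shows that $A(\lambda)=W(0)$ for $\lambda\ge1$. If $\varepsilon=0$, it follows that $\overline{\mathsf{ECE}}(f,\hat g)=W(0)$, and (b) and (c) hold. Assume from now on that $\varepsilon>0$.

*Step 2: Lemma A.1(b).* Taking $e=\varepsilon$ in (a) gives the first inequality. For the second, let $\lambda\ge0$ be a supergradient of $U$ at $\varepsilon$. Then $W(e)-\lambda e\le U(\varepsilon)-\lambda\varepsilon$ for all $e$, so $\lambda\varepsilon+A(\lambda)\le U(\varepsilon)$. If $\lambda>1$, replacing it by $1$ only lowers the left side.

*Step 3: Lemma A.1(c).* Let $B=\mathsf{ECE}(f,\hat g)$, $M=\min\{W(\varepsilon)+B,\varepsilon\}$ and $\lambda=M/\varepsilon$. By hypothesis, $\lambda\in[\frac12,1]$. By (5) and $u_s\le1$, we have $\mathsf{Top}_\varepsilon(u_s)\le M$ for every $s$.

It follows that $\mathbb P[u_s>\lambda]<\varepsilon$, since otherwise $\mathsf{Top}_\varepsilon(u_s)>\lambda\varepsilon=M$. So $q=\mathbf 1\{u_s>\lambda\}$ is feasible in (4). Using $u_s-\lambda\le(1-\lambda)u_s$, we get
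$$\mathbb E[(u_s-\lambda)_+]\le(1-\lambda)\,\mathbb E[q\,u_s]\le M/2 .$$
Hence, for every $s$,
$$\mathsf L(f,\hat g,s,\lambda)\le B+M+M/2\le\tfrac32W(\varepsilon)+\tfrac52B .$$

*Step 4: Lemma A.2.* For $\lambda\in[0,1]$, the integrand in (3) is a function of $(T,Y)$ with values in $[-1,1]$. So is the squared error, averaged over the model's coins. Replacing the law $P$ of $(T,Y)$ by the empirical law $\hat P$ therefore changes the MSE and every value of $\mathsf L$ by at most $\|\hat P-P\|_1$. The same bound passes to maxima and minima of these values.

There are $2N$ atoms, so $\mathbb E\|\hat P-P\|_1\le\sum_i\sqrt{P_i/n}\le\sqrt{2N/n}$. Changing one sample changes this norm by at most $2/n$. By McDiarmid's inequality, the norm exceeds its mean by more than $\sqrt{2\ln(1/\xi)/n}$ with probability at most $\xi$. ∎
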